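# A Short Convergence Proof for the Relaxation Two-Step Newton-Based Matrix Splitting Iteration Method for Generalized Absolute Value Equations Associated with Circular Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Gao, Chen and Han gave a sufficient condition under which the generalized absolute value equations associated with circular cones (CCGAVE) are uniquely solvable and their relaxation two-step Newton-based matrix splitting (RTNMS) iteration converges globally. A short, self-contained proof of this theorem is presented. Apart from the nonsingularity of the two matrices inverted by the method, it assumes only that the product $\delta$ of the norm bounds for the two half-steps is less than one. The other two hypotheses of the original theorem are not used, and they are shown separately to follow from $\delta<1$.

**AMS subject classifications:** 65F10, 65H10, 90C30

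**Key words:** Generalized absolute value equations, circular cone, two-step matrix splitting method, contraction, global convergence.

## 1. Introduction

For an angle $\theta\in(0,\pi/2)$, the circular cone (CC) in $\mathbb{R}^n$ is the closed convex cone [16]

$$\mathscr{L}_\theta^n=\left\{(x_1,x_2)\in\mathbb{R}\times\mathbb{R}^{n-1}\mid \|x_2\|\le x_1\tan\theta\right\},$$

with $\mathscr{L}_\theta^1=[0,\infty)$. Fix a product $\mathscr{L}_\theta=\mathscr{L}_\theta^{n_1}\times\cdots\times\mathscr{L}_\theta^{n_r}$ with $n_1+\cdots+n_r=n$, and denote its dual cone by

$$\mathscr{L}_\theta^*=\{y\in\mathbb{R}^n\mid\langle y,x\rangle\ge0\ \text{ for all }x\in\mathscr{L}_\theta\}.$$

Let $x_+$ be the point of $\mathscr{L}_\theta$ nearest to $x$, let $x_-$ be the point of $\mathscr{L}_\theta^*$ nearest to $-x$, and put $|x|=x_++x_-$. Given $A,B\in\mathbb{R}^{n\times n}$ and $b\in\mathbb{R}^n$, the generalized absolute value equations associated with CC (CCGAVE) read

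$$Ax-B|x|=b. \tag{1.1}$$

This problem goes back to Miao, Yang and Hu [8]. It includes the second-order cone version [3], where $\theta=\pi/4$, and the componentwise generalized absolute value equations (GAVE) [6, 10], where $r=n$.

Newton-based matrix splitting methods for the GAVE were developed in [14, 15]. For the one-step relaxed method, Li and Chen [5, Corollary 3.5] obtained both unique solvability and convergence from a single norm condition. Yu, Gao, Chen and Han [12] then introduced the relaxation two-step Newton-based matrix splitting (RTNMS) iteration method for CCGAVE (1.1). Their main result [12, Theorem 4.1] gives unique solvability and global convergence under three hypotheses: a product $\delta$ of two norm bounds is less than one, an auxiliary matrix $S$ is nonsingular, and $\rho=\|S^{-1}B\|<1$. Their proof, the only earlier one that we know, has four stages. The full iterates are shown to form a Cauchy sequence, and then so are the half-step iterates. The two limits are identified by means of $S$ and $\rho$. Finally, uniqueness is proved by a separate argument.

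Here these four stages are replaced by one observation. Each half-step, taken alone, has exactly the solutions of (1.1) as its fixed points, and $\delta<1$ forces at least one half-step to be a contraction. That half-step supplies a unique solution, the other half-step fixes it too, and convergence follows in one line. Neither $S$ nor $\rho$ enters the argument.

The tools are classical. The Banach fixed-point theorem is applied to a different map in [12, Theorem 2.2], which extends a result of [4]. Estimating successive half-steps against a known solution is customary for two-step methods, see e.g. [13]. The closest argument we know is that of Sengar, Kumar and Deepmala [11, Theorem 4.1] for a two-stage GAVE iteration built from a single operator. They also deduce from their convergence condition that the underlying operator contracts, obtain the solution, and only then estimate the errors. Our contribution is to see that this order of reasoning works for the two different maps of the RTNMS method, even if one of them is expansive, and that it removes two hypotheses.

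Section 2 proves the facts about $|x|$ that are needed, and Section 3 recalls the method. Section 4 contains the new proof, followed by an independent proposition showing that the unused hypotheses hold automatically when $\delta<1$. Section 5 concludes.

**Notation.** We write $\langle x,y\rangle=x^\intercal y$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the spectral norm of a matrix, and $I$ is the identity matrix.

## 2. Preliminaries

The two lemmas below are known. We prove them so that the argument is complete. The first is Moreau's decomposition [9].

**Lemma 2.1.** *Every $x\in\mathbb{R}^n$ satisfies $x=x_+-x_-$ and $\langle x_+,x_-\rangle=0$.*

*Proof.* Put $q=x_+-x$. If $z\in\mathscr{L}_\theta$ or $z=-x_+$, then $x_++tz\in\mathscr{L}_\theta$ for $0\le t\le1$. Hence $\|q+tz\|\ge\|q\|$ for these $t$, which gives $\langle q,z\rangle\ge0$. It follows that $q\in\mathscr{L}_\theta^*$ and $\langle q,x_+\rangle=0$. For $w\in\mathscr{L}_\theta^*$ we now have

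$$\|w+x\|^2=\|w-q\|^2+2\langle w,x_+\rangle+\|x_+\|^2\ge\|x_+\|^2,$$

with equality exactly when $w=q$. Thus $x_-=q$. □

The second lemma is [12, Lemma 2.1]. Its proof is a condensed form of the computation given there, which is credited in turn to [7].

**Lemma 2.2.** *All $x,y\in\mathbb{R}^n$ satisfy $\|\,|x|-|y|\,\|\le\|x-y\|$.*

*Proof.* Put $u=x_+-y_+$ and $v=x_--y_-$. By Lemma 2.1 and the definition of the dual cone,

$$\langle u,v\rangle=-\langle x_+,y_-\rangle-\langle y_+,x_-\rangle\le0.$$

Therefore $\|\,|x|-|y|\,\|=\|u+v\|\le\|u-v\|=\|x-y\|$. □

We also use the following textbook result.

**Theorem 2.1** (Banach [1]). *If $\mathscr{H}:\mathbb{R}^n\to\mathbb{R}^n$ satisfies $\|\mathscr{H}(x)-\mathscr{H}(y)\|\le L\|x-y\|$ for all $x,y$ and some constant $L<1$, then $\mathscr{H}$ has exactly one fixed point.*

## 3. RTNMS Iteration Method

Take two splittings $A=M_1-N_1=M_2-N_2$, parameters $\varphi_1,\varphi_2\ge0$ and a matrix $\Omega\in\mathbb{R}^{n\times n}$ such that

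$$P_i=\varphi_iM_i+\Omega,\quad i=1,2,$$

are nonsingular. The two half-steps of the method are the maps

$$\mathscr{H}_i(x)=P_i^{-1}\big[\big(N_i+(\varphi_i-1)M_i+\Omega\big)x+B|x|+b\big],\quad i=1,2.$$

**Algorithm 3.1** (RTNMS iteration method [12]). Choose $x^{(0)}\in\mathbb{R}^n$. For $k=0,1,2,\ldots$, set

$$x^{(k+1/2)}=\mathscr{H}_1\big(x^{(k)}\big),\qquad x^{(k+1)}=\mathscr{H}_2\big(x^{(k+1/2)}\big).$$

Since $N_i+(\varphi_i-1)M_i+\Omega=P_i-A$, the half-steps can be written in the residual form

$$\mathscr{H}_i(x)=x-P_i^{-1}\big(Ax-B|x|-b\big). \tag{3.1}$$

In this notation, the quantities appearing in [12, Theorem 4.1] are

$$\eta_i=\|I-P_i^{-1}A\|,\qquad \xi_i=\|P_i^{-1}B\|,\qquad \delta=(\eta_1+\xi_1)(\eta_2+\xi_2),$$

together with $S=P_1+P_2-A$ and, when $S$ is nonsingular, $\rho=\|S^{-1}B\|$.

## 4. Convergence Analysis

The following statement contains [12, Theorem 4.1], which assumes in addition that $S$ is nonsingular and $\rho<1$.

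**Theorem 4.1.** *Suppose that $P_1$ and $P_2$ are nonsingular and $\delta<1$. Then, for each $b\in\mathbb{R}^n$, CCGAVE (1.1) has exactly one solution $x^*$. For each $x^{(0)}\in\mathbb{R}^n$, the iterates $x^{(k)}$ and $x^{(k+1/2)}$ of Algorithm 3.1 converge to $x^*$, and*

$$\|x^{(k+1)}-x^*\|\le\delta\,\|x^{(k)}-x^*\|,\quad k=0,1,2,\ldots. \tag{4.1}$$

*Proof.* Put $L_i=\eta_i+\xi_i$. By (3.1), the fixed points of either map $\mathscr{H}_i$ are exactly the solutions of (1.1). By (3.1) and Lemma 2.2,

$$\|\mathscr{H}_i(x)-\mathscr{H}_i(y)\|=\big\|(I-P_i^{-1}A)(x-y)+P_i^{-1}B(|x|-|y|)\big\|\le L_i\|x-y\|.$$

Since $L_1L_2=\delta<1$, at least one of $L_1,L_2$ is less than one. By Theorem 2.1, the corresponding map has exactly one fixed point. Thus (1.1) has exactly one solution $x^*$, and both maps fix it. Consequently,

$$\|x^{(k+1)}-x^*\|\le L_2\|x^{(k+1/2)}-x^*\|\le L_2L_1\|x^{(k)}-x^*\|.$$

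This is (4.1). Hence $x^{(k)}\to x^*$, and $x^{(k+1/2)}=\mathscr{H}_1(x^{(k)})\to x^*$ by continuity. □

**Remark 4.1.** It is important to apply Theorem 2.1 to a single half-step. The composition $\mathscr{H}_2\circ\mathscr{H}_1$ is also a contraction, but its fixed point gives at first only a pair $x,y$ with $y=\mathscr{H}_1(x)$ and $x=\mathscr{H}_2(y)$. One must then prove $x=y$, which is the purpose of $S$ and $\rho$ in [12]. In the proof above, this question never arises.

**Remark 4.2.** One half-step may be expansive. Take $A=M_1=M_2=I$, $B=I/4$, $\Omega=0$, $\varphi_1=1$ and $\varphi_2=1/2$. Then $L_1=1/4$, $L_2=3/2$ and $\delta=3/8$, so Theorem 4.1 applies. On $-\mathscr{L}_\theta^*$ we have $|x|=-x$, and hence $\mathscr{H}_2(x)=-\tfrac32x+2b$ there.

**Remark 4.3.** If $P_1=P_2$, then $\mathscr{H}_1=\mathscr{H}_2$, and $x^{(0)},x^{(1/2)},x^{(1)},\ldots$ is the one-step iteration. Theorem 4.1 then yields unique solvability and convergence whenever $\eta_1+\xi_1<1$. This is [12, Theorem 4.3], whose proof is omitted there.

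The proof of the main theorem is complete, and it does not depend on what follows. We now explain why the hypotheses on $S$ and $\rho$ could be dropped. The argument combines a standard identity for alternating iterations (cf. [2]) with the usual rank-one perturbation to a singular matrix.

**Proposition 4.1.** *If $P_1$ and $P_2$ are nonsingular and $\delta<1$, then $S$ is nonsingular and $\rho\le\sqrt{\delta}$.*

*Proof.* Let $E\in\mathbb{R}^{n\times n}$ be such that $S-BE$ is singular, and put $C=A+BE$. Expanding both sides shows that

$$I-(I-P_2^{-1}C)(I-P_1^{-1}C)=P_2^{-1}(S-BE)P_1^{-1}C.$$

The right-hand side is singular, so $(I-P_2^{-1}C)(I-P_1^{-1}C)$ has the eigenvalue $1$. Taking norms gives

$$1\le(\eta_1+\xi_1\|E\|)(\eta_2+\xi_2\|E\|)\le\delta\max\{1,\|E\|^2\}.$$

Since $\delta<1$, it follows that

$$\delta\|E\|^2\ge1. \tag{4.2}$$

The matrix $E=0$ violates (4.2), so $S$ is nonsingular. If $\rho=0$, we are done. Otherwise, choose unit vectors $u,v$ with $S^{-1}Bu=\rho v$, and take $E=\rho^{-1}uv^\intercal$. Then $(S-BE)v=0$ and $\|E\|=1/\rho$, so (4.2) gives $\rho^2\le\delta$. □

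**Remark 4.4.** By Proposition 4.1, the hypotheses of [12, Theorem 4.1] are equivalent to those of Theorem 4.1 above, so $\rho$ need not be computed to verify them. Both (4.1) and the bound $\rho\le\sqrt\delta$ can be equalities. Indeed, for $A=P_1=P_2=I$ and $B=\beta I$ with $0<\beta<1$, we have $\delta=\beta^2$ and $\rho=\beta$. If also $b=0$ and $x^{(0)}\in\mathscr{L}_\theta$, then $x^*=0$ and $x^{(k)}=\delta^kx^{(0)}$.

## 5. Conclusions

When $P_1$ and $P_2$ are nonsingular and $\delta<1$, one application of the Banach fixed-point theorem to a contractive half-step gives the unique solvability of the CCGAVE, and the global convergence of the RTNMS iteration method follows at once. The remaining hypotheses of [12, Theorem 4.1] are consequences of these assumptions. The proof uses only that $\mathscr{L}_\theta$ is a nonempty closed convex cone, so it holds unchanged for the absolute value associated with any such cone in $\mathbb{R}^n$.
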